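\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RC}{\mathrm{RC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\Gr}{\mathsf G}

\title{\textbf{Filling the Gaps: Near-Optimal Strategyproof\\
Facility Location on Trees with Extra Facilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider facility location without money for $n$ agents with private
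locations, each of whom pays her distance to the nearest open facility. On the
line, recent mechanisms choose $q$ reports with probability proportional to the
product of the gaps between them. They are strategyproof in expectation for
$q\le3$ and manipulable for every $q\ge4$.

We show that opening one more facility at a uniformly random point of each gap
makes product-of-gaps sampling strategyproof in expectation for every $q$. The
resulting \emph{Root-and-Cut} mechanism extends to every tree. It opens at most
$2q-1$ facilities, and for all $k\le q$ its expected social cost is at most
$\frac{q+1}{q+1-k}\OPT_k$, where $\OPT_k$ is the optimum with $k$ facilities.
Hence $O(k/\varepsilon)$ facilities come within a factor $1+\varepsilon$ of
$\OPT_k$, for any $0<\varepsilon\le1$ and any number of agents. A network with
$g$ independent cycles needs at most $3g$ further facilities. On the line,
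$O\bigl(k\sqrt{\log(2+n/k)}\bigr)$ facilities remove the loss entirely: the
expected cost is at most $\OPT_k$.

Linearly many extra facilities are necessary. For some $\sigma>0$ and all large
$k$, every mechanism on the line that is strategyproof in expectation and opens
at most $(1+\sigma)k$ facilities has ratio greater than $3/2$ against $\OPT_k$.
\end{abstract}

\section*{Generative AI disclosure}
This paper and its proofs were produced by an AI system. No independent human or
formal verification is claimed.

\tableofcontents

\section{Introduction}\label{sec:intro}

A planner who places public facilities has two decisions to make: how many to
build, and where. The second decision depends on where the users are, and often
only the users know this. If payments are unavailable, the placement rule alone
must make honest reporting worthwhile. Procaccia and Tennenholtz~\cite{PT}
proposed to measure the cost of this requirement by an approximation ratio.

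In the standard model, $n$ agents lie on a line or a network. Each pays her
distance to the nearest facility, and the social cost is the total distance. A
randomized mechanism is \emph{strategyproof in expectation} if a false report
never lowers the expected distance of the agent who makes it. With one facility
on a line or tree, a median is both strategyproof and optimal~\cite{Moulin,SV}.
With two facilities, the Proportional Mechanism of Lu, Sun, Wang, and
Zhu~\cite{Lu} has ratio $4$. A constant loss is then unavoidable: Ma and
Peng~\cite{MP} prove a lower bound of $(1+\sqrt2)/2$ on the line.

For three facilities on the line, Aziz, Mackenzie, and Suzuki~\cite{AMS} and
Jia~\cite{Jia} obtained ratios $8$ and $6$. Both weight a set of reports by the
product of its consecutive gaps, and \cite{AMS} identifies this rule with volume
sampling. Both papers also show that their mechanisms can be manipulated from
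four facilities onward. The first asks whether a different weight would restore
truthfulness.

We keep the weight and use the planner's other decision. In the spirit of Bulow
and Klemperer~\cite{BK}, we ask how many facilities a strategyproof planner needs
in order to compete with a planner who knows all locations and builds $k$.

\subsection{Our contribution}

We introduce the \emph{Root-and-Cut} mechanism $\RC_q$. On the line it selects
$q$ reports, the \emph{roots}, with probability proportional to the product of
their consecutive gaps. It then draws a uniform point, a \emph{cut}, in each of
the $q-1$ gaps. Facilities open at all roots and all cuts. The mechanism extends
to trees, and from there to arbitrary networks.

\begin{mainthm}[Truthfulness and near-optimality]\label{thm:main}
Let $q\ge1$, and consider a network with $g$ independent cycles, so that $g=0$
for the line and for trees. The mechanism $\RC_q$ always opens at most $2q-1+3g$
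facilities and is strategyproof in expectation. For every profile $\x$ and every
$1\le k\le q$,
\[
 \E\bigl[\SC(\x,\RC_q(\x))\bigr]\le\frac{q+1}{q+1-k}\,\OPT_k(\x).
\]
\end{mainthm}

Taking $q=k-1+\lceil k/\varepsilon\rceil$ gives ratio $1+\varepsilon$ with fewer
than $2k(1+1/\varepsilon)+3g$ facilities. On a tree, $4k-3$ facilities already
give ratio $2$. None of these bounds depends on $n$.

On the line, a slowly growing factor in the number of facilities pays for
truthfulness in full.

\begin{mainthm}[Matching the optimum]\label{thm:match}
On the line, if $k\ge1$ and $q\ge10k\sqrt{\log_2(2+n/k)}$, then every profile of
$n$ agents satisfies
\[
 \E\bigl[\SC(\x,\RC_q(\x))\bigr]\le\OPT_k(\x).
\]
\end{mainthm}

Our last theorem applies to all mechanisms.

\begin{mainthm}[Linearly many extra facilities are necessary]\label{thm:lower}
There are constants $\sigma>0$ and $k_0$ such that, for every $k\ge k_0$, the
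following holds for some $n=O(k)$. If a mechanism for $n$ agents on the line is
strategyproof in expectation and always opens at most $(1+\sigma)k$ facilities,
then its expected social cost exceeds $\frac32\OPT_k(\x)$ on some profile $\x$.
\end{mainthm}

Thus, for every fixed target ratio in $(1,3/2]$, the number of extra facilities
needed on the line is $\Theta(k)$ as $k\to\infty$. Theorem~\ref{thm:lower} also
gives a lower bound of $3/2$, for large $k$, in the usual model with exactly $k$
facilities. Our upper bounds for $k\ge2$ all use more than $k$ facilities.

The cuts work because of an identity. Consider a point at distances $a$ and $b$
from the two ends of a gap. Making it a root multiplies the product of gaps by
$ab/(a+b)$. Its distance to the nearest root, however, is $\min\{a,b\}$, so the
sampling weight and the agent's cost disagree by a factor of up to two. With a
uniform cut in the gap, its expected distance to a facility becomes exactly
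$ab/(a+b)$. On any tree, both quantities equal the effective resistance between
the point and the roots. Truthfulness then follows from the maximum principle
and the negative association of volume sampling.

\subsection{Related work}

On the line, our roots have the law of the Global $k$-tuple mechanism
of~\cite{AMS}. This is the Product-Gap mechanism of Jia~\cite{Jia} and, for two
roots, the Global Pair mechanism of~\cite{MP}. Jia proves that its ratio with $k$
roots is exactly $2k$. His welfare analysis represents the lottery by random cuts
between consecutive reports, and Section~\ref{sec:approx} uses a related charging
argument. In that work the cuts are a proof device and carry no facilities. Our
incentive proof begins with the four sums used in~\cite{AMS}. The new steps are
opening the cuts, the resulting cost identity, and the use of negative
association.

Fotakis and Tzamos ruled out bounded ratios for deterministic anonymous
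mechanisms with $k\ge3$ facilities~\cite{FTdet}. They obtained ratio $4k$ when
selected agents can be forced to use their own facilities~\cite{FTimp}. We impose
no such restriction. Their Equal Cost mechanism~\cite{FTconc}, whose social-cost
ratio is at most $n$, is an earlier use of random unreported points to shape
expected distances.

Opening extra facilities is a classical relaxation of $k$-median without
incentives~\cite{LV}. In mechanism design, Caragiannis et al.~\cite{CFFHT} augment
the capacities of fixed facilities, and Gomes et al.~\cite{GKSS} enlarge the space
in which a facility may be placed.

Volume sampling is due to Deshpande et al.~\cite{DRVW}. The factor
$(q+1)/(q+1-k)$ is the one Guruswami and Sinop~\cite{GS} obtained for low-rank
approximation, and Section~\ref{sec:match} uses the spectral method of these two
papers. Huang et al.~\cite{HPMTC} apply volume sampling to strategyproof
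regression. There the sampling law depends only on public features, whereas ours
depends on the reports. The determinantal structure of the roots of a random
spanning forest is known; see Avena and Gaudilli\`ere~\cite{AG}. The negative
dependence we need goes back to Feder and Mihail~\cite{FM} and Borcea,
Br\"and\'en, and Liggett~\cite{BBL}.

\paragraph{Road map.}
Sections~\ref{sec:model} and~\ref{sec:mech} give the model and the mechanism.
Section~\ref{sec:sp} establishes truthfulness. Section~\ref{sec:approx} completes
the proof of Theorem~\ref{thm:main} and proves Theorem~\ref{thm:match}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:model}

A \emph{network} is a connected graph with finitely many edges, each viewed as an
interval of positive length. Pendant edges may be infinite rays, so $\R$ is a
tree. The number $g$ of independent cycles is the number of edges outside a
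spanning tree. The network is public, and $d$ is its shortest-path metric. Agents
and facilities may lie at any point of it.

Let $N=\{1,\dots,n\}$ be the agents and $\x=(x_1,\dots,x_n)$ their locations. For
a finite nonempty set $F$ of facilities, put
\[
 d(t,F):=\min_{f\in F}d(t,f),\qquad
 \SC(\x,F):=\sum_{i\in N}d(x_i,F),\qquad
 \OPT_k(\x):=\min_{1\le|F|\le k}\SC(\x,F).
\]
A mechanism $M$ assigns a random facility set $M(\x)$ to each reported profile.

\begin{definition}[Strategyproofness in expectation]
A mechanism $M$ is \emph{strategyproof in expectation} if
\[
 \E\bigl[d(t,M(t,\x_{-i}))\bigr]\le\E\bigl[d(t,M(r,\x_{-i}))\bigr]
\]
for all agents $i$, all points $t,r$, and all reports $\x_{-i}$ of the others.
\end{definition}

Write $K[S]$ for the principal submatrix of $K$ indexed by $S$. Besides textbook
facts about matrices and electrical networks~\cite{LP}, we use one result.

\begin{theorem}[Negative association \cite{BBL}]\label{thm:na}
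Let $K$ be a positive semidefinite matrix indexed by a finite set $E$, with some
positive principal minor of order $q$. Draw a $q$-subset $\mathcal S\subseteq E$
with probability proportional to $\det K[\mathcal S]$. If
$0<\Pr(e\in\mathcal S)<1$ and $f$ is a nondecreasing function on the subsets of
$E\setminus\{e\}$, then
\[
 \E\bigl[f(\mathcal S\setminus\{e\})\mid e\in\mathcal S\bigr]
 \le\E\bigl[f(\mathcal S)\mid e\notin\mathcal S\bigr].
\]
\end{theorem}

This combines three statements of~\cite{BBL}. Determinantal measures are strongly
Rayleigh (Proposition~3.5), conditioning on the size preserves this property
(Corollary~4.18), and the property implies negative association (Theorem~4.9).

\section{The Root-and-Cut mechanism}\label{sec:mech}

\noindent\textbf{The cut volume.}
Let $T$ be a tree and $X$ a finite nonempty set of its points. A \emph{cut set}
for $X$ is a set $Y$ of $|X|-1$ points, each interior to an edge, such that every
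component of $T\setminus Y$ contains exactly one point of $X$. We call these
components \emph{pieces}. Length on $T$ induces a measure $dY$ on unordered sets
of $|X|-1$ points. The \emph{cut volume} $w(X)$ is the measure of the family of
cut sets for $X$, with $w(X)=1$ when $|X|=1$.

For an explicit formula, take any finite subtree containing $X$, subdivided so
that the points of $X$ are vertices. Let $\ell_e$ denote its edge lengths. Then
\begin{equation}\label{eq:forest}
 w(X)=\sum_{D}\prod_{e\in D}\ell_e,
\end{equation}
where $D$ ranges over the edge sets whose deletion leaves exactly one point of
$X$ in each component. To draw a uniform cut set, choose $D$ in proportion to its
term and take an independent uniform point in each edge of $D$. On the line, a
cut set has one point in each gap, so $w(X)$ is the product of the consecutive
gaps.

We also apply $w$ to lists of points, writing $+$ for concatenation. A list with
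a repeated point has volume zero. All other nonempty lists have positive volume.

\medskip
\noindent\textbf{From networks to trees.}
Fix in advance the $g$ edges outside some spanning tree. A facility will always
open at the midpoint of each. Splitting every such midpoint into two leaves turns
the network into a tree $T$ with a set $P$ of $2g$ distinguished leaves. A report
at a midpoint is identified with one of its two copies. If the network is already
a tree, then $P=\emptyset$.

A shortest path to a set containing all these midpoints never continues past one
of them. Hence, for every $F\supseteq P$, the distance to $F$ in $T$ equals the
corresponding distance in the network. We therefore work in $T$ from now on.

\medskip
\noindent\textbf{Description of $\RC_q$.}
For $S\subseteq N$, let $\x_S$ list the reports of the agents in $S$, and set
\[
 W(S):=w(P+\x_S),\qquad Z_q:=\sum_{S\in\binom Nq}W(S).
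\]
If $Z_q>0$, the mechanism has two stages.
\begin{enumerate}
\item Select $S\in\binom Nq$ with probability $W(S)/Z_q$. The reports $\x_S$ are
the \emph{roots}.
\item Draw a uniform cut set $Y$ for $P+\x_S$, and open facilities at
$P\cup\x_S\cup Y$.
\end{enumerate}
If $Z_q=0$, fewer than $q$ distinct points outside $P$ were reported. The
\emph{fallback rule} then opens $P$ and all reported points.

In the network, the two stages open at most $g$ midpoints, $q$ roots, and
$2g+q-1$ cuts. This gives the bound $2q-1+3g$, which the fallback rule also
respects.

\begin{example}[Four agents and three roots]
Let $\x=(0,1,3,7)$ on the line and $q=3$. The root sets omitting $0$, $1$, $3$,
and $7$ have volumes $8$, $12$, $6$, and $2$, so $Z_3=28$. When the agent at $3$
is omitted, one cut is uniform on $(1,7)$, and her expected distance to a facility
is $2\cdot4/6$. Her expected cost is therefore
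$\frac6{28}\cdot\frac86=\frac27$. The other three agents also have expected cost
$\frac27$.
\end{example}

The lottery can be sampled without listing all root sets. Join each report to a
ground vertex by an edge of conductance $z$, merge $P$ into that vertex, and give
each tree edge conductance $1/\ell_e$. The selected agents and the uncut edges
form a weighted random spanning tree, conditioned on using $q$ agent edges. By the
matrix-tree theorem, the probabilities needed to draw it edge by edge are ratios
of coefficients of determinants in $z$. Polynomially many arithmetic operations
and uniform draws thus suffice.

\section{Strategyproofness of Root-and-Cut}\label{sec:sp}

\begin{theorem}\label{thm:sp}
For every $q\ge1$, the mechanism $\RC_q$ is strategyproof in expectation.
\end{theorem}

We first express the expected cost of a point as a ratio of volumes. We then bound
the volume that a misreport can add, and average that bound using
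Theorem~\ref{thm:na}.

\subsection{Expected distance is a ratio of volumes}

\begin{lemma}[Cut identity]\label{lem:identity}
If $X$ is a finite nonempty set and $Y$ is a uniform cut set for $X$, then every
$t\in T$ satisfies
\[
 \E\bigl[d(t,X\cup Y)\bigr]=\frac{w(X+t)}{w(X)}.
\]
\end{lemma}

\begin{proof}
Both sides vanish if $t\in X$, so suppose $t\notin X$. Let $Y$ be a cut set for
$X$ that avoids $t$, and let $a$ be the point of $X$ in the piece containing $t$.
The path from $t$ to any other point of $X$ crosses $Y$. Thus
\[
 d(t,X\cup Y)=\min\{d(t,a),d(t,Y)\},
\]
where $d(t,\emptyset)=\infty$. Let $I(Y)$ be the initial segment of this length on
the path from $t$ to $a$. For almost every $y\in I(Y)$, the set $Y\cup\{y\}$ is a
cut set for $X+t$, and $y$ is its point nearest to $t$.

Conversely, almost every cut set $Y'$ for $X+t$ has a unique point $y$ nearest to
$t$. No other cut lies between $t$ and $y$, so $y$ borders the piece of $t$.
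Deleting $y$ merges this piece with one other piece, which contains exactly one
point $a$ of $X$. Therefore $Y=Y'\setminus\{y\}$ is a cut set for $X$. Moreover,
$y$ lies on the path from $t$ to $a$ and is nearer to $t$ than every point of $Y$,
so $y\in I(Y)$.

Up to null sets, $(Y,y)\mapsto Y\cup\{y\}$ is thus a measure-preserving bijection
from the pairs with $y\in I(Y)$ onto the cut sets for $X+t$. Hence
$w(X+t)=\int d(t,X\cup Y)\,dY$, with the integral over cut sets for $X$.
\end{proof}

In particular, $|w(X+t)-w(X+t')|\le w(X)\,d(t,t')$. Since $w$ is symmetric and is
bounded on bounded sets of lists of a given length, it is continuous, including at
lists with repeated points.

\subsection{Three properties of the cut volume}

Fix a finite set $V\subseteq T$ and a point $t\in V$. For nonempty
$X\subseteq V\setminus\{t\}$, define
\[
 \kappa(X):=\frac{w(X)}{w(X+t)},
\]
and put $\kappa(\emptyset):=0$. The proof below identifies $\kappa(X)$ as the
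effective conductance between $t$ and $X$.

\begin{lemma}\label{lem:electric}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Determinantal form.} For each nonempty $X\subseteq V$ there is a
positive semidefinite matrix $\Gr_X$, indexed by $V\setminus X$, such that
$w(X+X')=w(X)\det\Gr_X[X']$ for all $X'\subseteq V\setminus X$.
\item \emph{Monotonicity.} The function $\kappa$ is nondecreasing under inclusion.
\item \emph{Gain from moving a root.} If $X\subseteq V$ is nonempty and $t,r$ are
distinct points of $V\setminus X$, then
\[
 w(X+r)-w(X+t)\le\kappa(X)\,w(X+t+r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $V$ to the vertex set of a finite subtree. Let $\mathcal L$ be its
Laplacian with conductances $1/\ell_e$. The matrix-tree theorem says that
$\det\mathcal L[V\setminus X]$ is the total weight of the spanning forests with
exactly one point of $X$ in each component, a forest being weighted by the product
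of its conductances. Comparing with \eqref{eq:forest} gives
\[
 w(X)=\Bigl(\prod_e\ell_e\Bigr)\det\mathcal L[V\setminus X].
\]
The matrix $\mathcal L[V\setminus X]$ is positive definite. Let $\Gr_X$ be its
inverse. Part~(i) is then Jacobi's identity for complementary minors.

By part~(i), $\kappa(X)=1/\Gr_X(t,t)$. The Dirichlet principle expresses this as
\[
 \kappa(X)=\min\Bigl\{\sum_{e=uv}\frac{(f(u)-f(v))^2}{\ell_e}:
 f(t)=1,\ f=0\text{ on }X\Bigr\}.
\]
Enlarging $X$ adds constraints, which proves part~(ii).

For part~(iii), write $\Gr=\Gr_X$. The function $\Gr(\cdot,t)$, extended by zero
on $X$, is harmonic outside $X\cup\{t\}$ and positive at $t$. The maximum principle
gives $0\le\Gr(r,t)\le\Gr(t,t)$. Consequently,
\[
 \kappa(X)\,w(X+t+r)
 =w(X)\Bigl(\Gr(r,r)-\frac{\Gr(r,t)^2}{\Gr(t,t)}\Bigr)
 \ge w(X)\bigl(\Gr(r,r)-\Gr(t,t)\bigr).
\]
By part~(i), the last expression equals $w(X+r)-w(X+t)$.
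\end{proof}

\subsection{Proof of Theorem~\ref{thm:sp}}

If $q=1$ and $P=\emptyset$, the mechanism is random dictatorship, which is
strategyproof. We exclude this case.

Fix an agent $i$ with true location $t$, an alternative report $r$, and the other
reports. For $S\subseteq N\setminus\{i\}$, abbreviate $X_S:=P+\x_S$. With all sums
ranging over subsets of $N\setminus\{i\}$, define
\begin{align*}
 Z&:=\sum_{|S|=q}w(X_S),& A&:=\sum_{|S|=q}w(X_S+t),\\
 U(z)&:=\sum_{|S|=q-1}w(X_S+z),& B&:=\sum_{|S|=q-1}w(X_S+t+r).
\end{align*}
When agent $i$ reports $z$, the normalizing constant is $Z+U(z)$. Whenever it is
positive, Lemma~\ref{lem:identity} gives her expected costs under the two reports as
\[
 C_t=\frac{A}{Z+U(t)},\qquad C_r=\frac{A+B}{Z+U(r)}.
\]

If $A=0$, her truthful cost is zero, whether or not the fallback rule applies.
Suppose that $A>0$. Then there are at least $q$ other agents and $Z>0$, so neither
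report triggers the fallback rule. The inequality $C_t\le C_r$ is equivalent to
$A\,(U(r)-U(t))\le B\,(Z+U(t))$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
 A\,\bigl(U(r)-U(t)\bigr)\le B\,Z.
\end{equation}
Both sides are continuous in $t$, $r$, and the other reports. We may thus assume
that these points are pairwise distinct and lie outside $P$. Then $A,B>0$.

Let $V$ consist of these points and $P$. Applying Lemma~\ref{lem:electric}(iii) to
each term gives
\begin{equation}\label{eq:gain}
 U(r)-U(t)\le\sum_{|S|=q-1}\kappa(X_S)\,w(X_S+t+r).
\end{equation}

To bound this sum, consider an auxiliary lottery. Place agent $i$ at $r$, treat $t$
as a permanent root, and draw $\mathcal S\in\binom Nq$ with probability
proportional to
\[
 w(P+t+\x_{\mathcal S})=w(P+t)\det\Gr_{P+t}[\x_{\mathcal S}].
\]
The sets containing $i$ have total weight $B$, and the others have total weight
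$A$. The function $S\mapsto\kappa(X_S)$ is nondecreasing by
Lemma~\ref{lem:electric}(ii). Theorem~\ref{thm:na}, with $e=i$, now yields
\[
 \frac1B\sum_{|S|=q-1}\kappa(X_S)\,w(X_S+t+r)
 \le\frac1A\sum_{|S|=q}\kappa(X_S)\,w(X_S+t)
 =\frac ZA.
\]
The equality holds because $\kappa(X_S)\,w(X_S+t)=w(X_S)$. Together with
\eqref{eq:gain}, this proves \eqref{eq:goal}. \qed

\section{Social cost approximation}\label{sec:approx}

The fallback rule has social cost zero, so assume $Z_q>0$ throughout this section.
Let $c_i$ be the expected cost of agent $i$ under truthful reporting, and put
$\Lambda:=Z_{q+1}/Z_q$. Lemma~\ref{lem:identity} gives the exact formulas
\begin{equation}\label{eq:exact}
 c_i=\frac1{Z_q}\sum_{\substack{|S|=q+1\\ i\in S}}W(S),
 \qquad
 \E\bigl[\SC(\x,\RC_q(\x))\bigr]=\sum_{i\in N}c_i=(q+1)\Lambda.
\end{equation}

\subsection{A guarantee for every group of agents}

\begin{lemma}[Separating a root from a point]\label{lem:separate}
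Let $|X|\ge2$, $a\in X$, and $o\in T$. The cut sets for $X$ that separate $a$ from
$o$ have measure at most $d(a,o)\,w(X\setminus\{a\})$.
\end{lemma}

\begin{proof}
Given such a cut set $Y$, let $y$ be its first point on the path from $a$ to $o$.
Deleting $y$ merges the piece of $a$ with one other piece, so $Y\setminus\{y\}$ is
a cut set for $X\setminus\{a\}$. The map $Y\mapsto(y,Y\setminus\{y\})$ is injective
and preserves measure. Its first coordinate lies on a path of length $d(a,o)$.
\end{proof}

\begin{proposition}[Group guarantee]\label{prop:group}
For every nonempty $\mathcal C\subseteq N$ and every $k\ge1$,
\[
 \sum_{i\in\mathcal C}c_i\le\OPT_k(\x_{\mathcal C})+k\Lambda.
\]
\end{proposition}

\begin{proof}
Take an optimal set of at most $k$ facilities for $\mathcal C$ in the network. Let
$O\subseteq T$ consist of those that are not split midpoints. For
$i\in\mathcal C$, let $o_i$ be a point of $O\cup P$ nearest to $x_i$ in $T$. Then
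$\sum_{i\in\mathcal C}d(x_i,o_i)\le\OPT_k(\x_{\mathcal C})$.

Fix $S\in\binom N{q+1}$ with $W(S)>0$, and a cut set for $P+\x_S$ that avoids $O$.
The agents of $S$ lie in distinct pieces, and none of these pieces meets $P$. At
most $k$ of them meet $O$. Hence at least $|S\cap\mathcal C|-k$ agents
$i\in S\cap\mathcal C$ are separated from $o_i$. Integrating over cut sets and
applying Lemma~\ref{lem:separate}, we obtain
\[
 \bigl(|S\cap\mathcal C|-k\bigr)W(S)
 \le\sum_{i\in S\cap\mathcal C}d(x_i,o_i)\,W(S\setminus\{i\}).
\]
This also holds when $W(S)=0$.

Sum over all $S\in\binom N{q+1}$. By \eqref{eq:exact}, the left-hand side becomes
$Z_q\sum_{i\in\mathcal C}c_i-kZ_{q+1}$. On the right, each $d(x_i,o_i)$ is
multiplied by the total volume of the $q$-sets omitting $i$, which is at most
$Z_q$. Dividing by $Z_q$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The facilities were counted in Section~\ref{sec:mech}, and truthfulness is
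Theorem~\ref{thm:sp}. Proposition~\ref{prop:group} with $\mathcal C=N$ reads
$(q+1)\Lambda\le\OPT_k(\x)+k\Lambda$. Thus
\begin{equation}\label{eq:price}
 \Lambda\le\frac{\OPT_k(\x)}{q+1-k},
\end{equation}
and \eqref{eq:exact} gives the stated ratio.
\end{proof}

\subsection{Matching the optimum on the line}\label{sec:match}

Proposition~\ref{prop:group} charges a loss of $\Lambda$ for each optimal facility.
It gives no credit for agents who are served better than in the optimum. On the
line, we can bound that credit from below. The first step uses geometrically spaced
points, a standard device in coreset constructions.

\begin{lemma}[Halving the optimum]\label{lem:halve}
On the line, $\OPT_{k+L}(\x)\le\frac12\OPT_k(\x)$ for
$L=\lfloor2k\log_2(2+n/k)\rfloor$.
\end{lemma}

\begin{proof}
Assign each agent to a nearest facility of an optimal solution. Group the agents of
positive cost by their facility and by the side on which they lie. This gives $2k$
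groups, some possibly empty.

Consider a group with costs $r_1\ge\dots\ge r_a$, and put $r_j=0$ for $j>a$. Add
facilities at its agents of ranks $1,2,4,\dots$. Fewer than $2^s$ agents have rank
strictly between $2^s$ and $2^{s+1}$. Each of them lies between two open facilities
that are $r_{2^s}-r_{2^{s+1}}$ apart. The new cost of the group is therefore at most
\[
 \frac12\sum_{s\ge0}2^s\bigl(r_{2^s}-r_{2^{s+1}}\bigr)
 \le\frac12\sum_{j\ge1}j\,(r_j-r_{j+1})=\frac12\sum_{j\ge1}r_j.
\]
The group receives at most $1+\log_2(1+a)$ new facilities. By concavity, the total
over all groups is at most $2k\bigl(1+\log_2(1+n/(2k))\bigr)=2k\log_2(2+n/k)$.
\end{proof}

Let $e_j$ denote the $j$th elementary symmetric polynomial.

\begin{lemma}[Spectral form]\label{lem:spectral}
For every profile on the line there are numbers
$\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\lambda_j=0$ for $j\ge n$, such that for
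all $\ell\ge1$,
\[
 Z_\ell=n\,e_{\ell-1}(\lambda)
 \qquad\text{and}\qquad
 \sum_{j\ge\ell}\lambda_j\le\OPT_\ell(\x).
\]
If $q\ge2$ and $\Lambda>0$, then also
\begin{equation}\label{eq:soft}
 q-1\le\sum_j\frac{\lambda_j}{\lambda_j+\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x)\in L^2(\R)$ be the indicator of the interval between $0$ and $x$,
negated when $x<0$. Then $\|\phi(x)-\phi(y)\|^2=|x-y|$, and increments of $\phi$
over disjoint intervals are orthogonal. Let $K$ be the Gram matrix of
$\phi(x_1),\dots,\phi(x_n)$ after subtracting their mean. Then $K\mathbf1=0$. Let
$\lambda_1\ge\dots\ge\lambda_{n-1}$ be its eigenvalues on $\mathbf1^\perp$.

Order a nonempty set $S$ by location, and take differences of consecutive rows and
columns of $(K+z\mathbf1\mathbf1^{\top})[S]$. The variable $z$ then appears only in
the first diagonal entry. Its cofactor is the determinant of the diagonal matrix of
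gaps. Hence
\[
 \det(K+z\mathbf1\mathbf1^{\top})[S]=\det K[S]+z\,W(S).
\]
The full matrix has eigenvalues $nz,\lambda_1,\dots,\lambda_{n-1}$, so its principal
minors of order $\ell$ sum to $e_\ell(\lambda)+nz\,e_{\ell-1}(\lambda)$. Comparing
coefficients of $z$ gives the formula for $Z_\ell$.

By principal component analysis, $\sum_{j\ge\ell}\lambda_j$ is the least total
squared distance from the points $\phi(x_i)$ to an affine subspace of dimension at
most $\ell-1$. For an optimal set $O$ of at most $\ell$ facilities, the affine hull
of $\phi(O)$ is such a subspace. Its squared distance from $\phi(x_i)$ is at most
$d(x_i,O)$. This proves the second claim.

Finally, $\Lambda=e_q/e_{q-1}$, where we omit the argument $\lambda$. Fix $j$, and
let $\hat e_s$ denote $e_s$ with $\lambda_j$ left out, so that
$e_s=\hat e_s+\lambda_j\hat e_{s-1}$. Newton's inequality gives
\[
 e_{q-1}\hat e_{q-1}-e_q\hat e_{q-2}=\hat e_{q-1}^{\,2}-\hat e_q\hat e_{q-2}\ge0.
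\]
Thus $\Lambda\hat e_{q-2}\le\hat e_{q-1}$, and so
$(\lambda_j+\Lambda)\hat e_{q-2}\le e_{q-1}$. Equivalently,
\[
 \frac{\lambda_j\hat e_{q-2}}{e_{q-1}}\le\frac{\lambda_j}{\lambda_j+\Lambda}.
\]
The left-hand sides sum over $j$ to $q-1$, which proves \eqref{eq:soft}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
We may assume $\Lambda>0$. Take $L$ from Lemma~\ref{lem:halve}, and put
$s:=\sqrt{k/L}\le1$. Define $f(u):=u\Lambda/(u+\Lambda)$ for $u\ge0$. It satisfies
\[
 f(u)\le\Lambda,\qquad f(u)\le(1-s)u+s^2\Lambda,\qquad f(u)\le u.
\]
The middle bound follows from $f(u)=\min_v\{(1-v)^2u+v^2\Lambda\}$ and
$(1-s)^2\le1-s$.

By \eqref{eq:soft}, the expected social cost $(q+1)\Lambda$ is at most
$2\Lambda+\sum_jf(\lambda_j)$. Apply the first bound for $j<k$, the second for
$k\le j<k+L$, and the third for $j\ge k+L$. Since $Ls^2=k$,
\begin{align*}
 (q+1)\Lambda
 &\le(2k+1)\Lambda+(1-s)\sum_{j\ge k}\lambda_j+s\sum_{j\ge k+L}\lambda_j\\
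 &\le\Bigl(\frac{2k+1}{q+1-k}+1-\frac s2\Bigr)\OPT_k(\x).
\end{align*}
The last step uses \eqref{eq:price} and Lemmas~\ref{lem:halve}
and~\ref{lem:spectral}. The hypothesis on $q$ gives
\[
 q+1-k\ge9k\sqrt{\log_2(2+n/k)}\ge6\sqrt{kL}=\frac{6k}{s}.
\]
Hence $(2k+1)/(q+1-k)\le s/2$, and the expected social cost is at most $\OPT_k(\x)$.
\end{proof}

\section{Linearly many extra facilities are necessary}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by placing many independent gadgets on the line.
Each gadget has a heavy cluster and one mobile agent. Most mobile agents are far
from their clusters and need facilities of their own. Truthfulness then forces the
mechanism to spend facilities on the nearer mobile agents too, although the optimum
would leave them unserved. As in Bayesian mechanism design, we average adjacent
incentive constraints against a suitable prior.

\subsection{One gadget}

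Let $H$ be a positive multiple of $5$, and define
\[
 h:=\frac1H,\qquad J:=\frac{4H}5,\qquad\gamma:=1-2h,\qquad\theta:=\gamma^J.
\]
As $H$ grows, $\theta$ tends to $e^{-8/5}$, which lies in $(1/5,1/4)$ because
$4^5<e^8<5^5$. Fix $H$ so that $1/5<\theta<1/4$.

A \emph{gadget at $a$} consists of $H$ agents at $a$ and one mobile agent. The
mobile agent has \emph{type} $j\in\{0,\dots,H\}$ if she is at $a+jh$. For a facility
set $F$, let $m_a$ be the number of facilities in $(a-2,a+2)$, and put
\[
 D_j:=d(a+jh,F),\qquad Q:=H\,d(a,F)+m_a-1.
\]
Thus $Q$ is the cost of the heavy cluster plus the number of local facilities beyond
the first.

\begin{lemma}\label{lem:gadget}
For every $F$, we have $D_H+Q\ge1$, and $D_{j-1}\le D_j-h+2hQ$ for $1\le j\le H$.
\end{lemma}

\begin{proof}
If $Q\ge1$, both claims follow from $D_H\ge0$ and $|D_{j-1}-D_j|\le h$. Suppose that
$Q<1$. This excludes $m_a\ge2$. It also excludes $m_a=0$, since then $d(a,F)\ge2$.
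Hence there is one local facility, at distance $hQ$ from $a$, and $Q\ge0$. Every
other facility is at distance at least $1$ from $[a,a+1]$. It follows that
$|D_j-jh|\le hQ$ for $0\le j\le H$, which implies both claims.
\end{proof}

Define a distribution on the types $1,\dots,J$ by
$\nu_j:=2h\gamma^{j-1}/(1-\theta)$. Since $2hJ=8/5$, the mean distance from the
cluster under $\nu$ is
\begin{equation}\label{eq:mean}
 \bar u:=\sum_{j=1}^J\nu_j\,jh=\frac{1-\frac{13}5\theta}{2(1-\theta)}.
\end{equation}
The constants used below are
\[
 \delta:=\frac{5\theta-1}{4(1-\theta)}\in(0,1),\qquad
 \eta:=\frac\delta6,\qquad\sigma:=\frac{\delta^2}{48}.
\]

\subsection{Averaging the incentive constraints}

Given $k$, let $G:=\lceil k/(2-\eta)\rceil$. Then $G\le k\le(2-\eta)G<k+2$. Place
gadgets at $4,8,\dots,4G$, so that their intervals $(a-2,a+2)$ are disjoint. There
are $n=(H+1)G=O(k)$ agents.

Draw the types of the mobile agents independently. Each has type $H$ with
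probability $1-\eta$, and type $j\in\{1,\dots,J\}$ with probability $\eta\nu_j$. All
expectations in the rest of this section include this prior.

Suppose that a mechanism is strategyproof in expectation, opens at most
$(1+\sigma)k$ facilities, and has expected cost at most $\frac32\OPT_k$ on every
profile. Choose a gadget uniformly, let its mobile agent report type $j$, and draw
the other types from the prior. Let $\alpha_j$ and $\beta_j$ be the expectations of
$D_j$ and $Q$ for the chosen gadget. They are finite by the assumed approximation
guarantee.

\begin{lemma}\label{lem:average}
We have
$\sum_{j=1}^J\nu_j(\alpha_j+\beta_j)\ge\frac32\bar u+\delta-\alpha_H$.
\end{lemma}

\begin{proof}
Type $j-1$ does not gain by reporting type $j$. Lemma~\ref{lem:gadget} therefore
gives $\alpha_{j-1}\le\alpha_j-h+2h\beta_j$, or equivalently
\[
 \alpha_j+\beta_j\ge\frac12+\frac{\alpha_{j-1}-\gamma\alpha_j}{2h}.
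\]
Multiply by $\nu_j$ and sum. The last terms telescope, leaving
\[
 \sum_{j=1}^J\nu_j(\alpha_j+\beta_j)
 \ge\frac12+\frac{\alpha_0-\theta\alpha_J}{1-\theta}.
\]
Type $J$ does not gain by reporting type $H$, so $\alpha_J\le\alpha_H+\frac15$.
Using $\alpha_0\ge0$ and $\theta/(1-\theta)\le1$, the right-hand side is at least
\[
 \frac{1-\frac75\theta}{2(1-\theta)}-\alpha_H
 =\frac32\bar u+\delta-\alpha_H.
\]
The equality follows from \eqref{eq:mean} and the definition of $\delta$.
\end{proof}

\subsection{Comparison with the optimum}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A gadget of type $j$ has social cost $D_j+Q+1-m_a$. The numbers $m_a$ sum to at most
$(1+\sigma)k$. Also, $\alpha_H+\beta_H\ge1$ by Lemma~\ref{lem:gadget}. With
Lemma~\ref{lem:average} and $(2-\eta)G\ge k$, this gives
\begin{align}
 \E[\SC]
 &\ge(1-\eta)G+\eta G\Bigl(\frac32\bar u+\delta-\alpha_H\Bigr)+G-(1+\sigma)k
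 \notag\\
 &\ge\eta G\Bigl(\frac32\bar u+\delta-\alpha_H\Bigr)-\sigma k.\label{eq:low}
\end{align}

To bound the optimum, open all $G$ clusters and as many agents of type $H$ as the
remaining $k-G$ facilities allow. Let $\xi$ be the number of gadgets of other types.
It is binomial with parameters $G$ and $\eta$. The number of agents of type $H$ left
without a facility is
\[
 \max\{0,2G-k-\xi\}\le2+|\xi-\eta G|,
\]
and each of them costs at most $1$. Hence
$\E[\OPT_k]\le\eta G\bar u+2+\sqrt G$. Our assumption on the mechanism then yields
\begin{equation}\label{eq:high}
 \E[\SC]\le\frac32\bigl(\eta G\bar u+2+\sqrt G\bigr).
\end{equation}

The mobile agents of type $H$ alone contribute $(1-\eta)G\alpha_H$ to $\E[\SC]$.
Since $\bar u\le1$ and $\eta\le1/2$, inequality \eqref{eq:high} implies
$\alpha_H\le3\eta+O(G^{-1/2})$. Now combine \eqref{eq:low} with \eqref{eq:high},
divide by $G$, and use $k\le2G$. The result is
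\[
 \eta(\delta-3\eta)\le2\sigma+O(G^{-1/2}),
\]
with an absolute implied constant. The left-hand side is $\delta^2/12$, while
$2\sigma=\delta^2/24$. This is a contradiction for all sufficiently large $k$.
\end{proof}

\section{Discussion}

The failure of product-of-gaps sampling at four facilities comes from a mismatch
between its weights and the agents' costs. One random facility per gap removes the
mismatch for any number of roots. On the line and on trees, a constant-factor
increase in the number of facilities then brings the loss from truthfulness below
any fixed $\varepsilon>0$. Theorem~\ref{thm:lower} shows that $o(k)$ extra
facilities cannot do this.

\medskip
\noindent\textbf{Manhattan distance.}
In $\R^p$ with the $\ell_1$ metric, run $\RC_q$ in each coordinate and open the
product of the $p$ resulting sets. The distance to a product set is the sum of the
coordinate distances, so this mechanism is strategyproof in expectation. Moreover,
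$\OPT_k$ is at least the sum of the coordinatewise optima. The ratio of
Theorem~\ref{thm:main} therefore holds with at most $(2q-1)^p$ facilities. We do not
know whether $O_{p,\varepsilon}(k)$ facilities suffice for ratio $1+\varepsilon$,
under either Manhattan or Euclidean distance.

\medskip
\noindent\textbf{The exact tradeoff.}
Our bounds determine the order of growth in $k$ for each fixed ratio in $(1,3/2]$.
They do not determine the dependence on $\varepsilon$. They also give no upper bound
for exactly $k\ge4$ facilities, the setting of the question in~\cite{AMS}. The main
question left by Theorem~\ref{thm:match} is whether its factor
$\sqrt{\log(2+n/k)}$ can be removed: can a strategyproof mechanism on the line match
$\OPT_k$ with $O(k)$ facilities?

\end{document}
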